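# Counting the states of RNN and HMM: exact exponents for Gaussian ARMA observations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Recurrent Neural Networks (RNN), Hidden Markov Models (HMM) and the generative unified model (GUM) containing both have been compared in the linear Gaussian case. We compare them with arbitrary transitions and emission densities, but finitely many latent states. The target is a fixed scalar stationary Gaussian ARMA process of order $n\ge1$. Let $m_j$ be the multiplicities of its moving average zeros on the unit circle, and let $\gamma=\sum_j m_j(m_j+1)/2$. We show that the least number of states achieving excess log-loss $\varepsilon\to0$ grows with exponent $\gamma$ in $1/\varepsilon$ for the GUM, $\gamma+(n-\sum_j m_j)/2$ for the RNN, and $\gamma+\max_j m_j$ for the HMM. The bounds match up to constants for the RNN, and up to logarithmic factors otherwise. For non-white targets with geometrically decaying covariance, the best $N$-state RNN has loss of order $N^{-2}$ when the spectral density is positive, while an HMM reaches $\exp(-c\sqrt N)$. When the density has a zero, the ranking is reversed: the optimal orders are $N^{-1}$ for the RNN and $N^{-1/2}$ for the HMM.**

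***Index Terms*—Finite-state prediction, hidden Markov models, recurrent networks, lower bounds**

## I. INTRODUCTION

Suppose that a real time series is to be modeled through a latent variable stored on finitely many bits. Two restrictions on this variable are common:

- in an RNN, its update uses the last observation, but no randomness;
- in an HMM, its update uses randomness, but not the last observation.

Salaün, Petetin and Desbouvries [11] introduced the GUM, which allows both. They showed that scalar linear Gaussian GUM produce the covariances $A^{\tau-1}B$ for $(A,B)$ in a parallelogram, of which HMM cover two triangles. They also suggested that deterministic transitions offer the power of the GUM without its additional cost. Their study was extended to vector states in [2]. Both papers concern linear models with real-valued states, so they do not say what either restriction costs in bits, or whether nonlinearity can make up for it.

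Finite memory has been studied in other settings. Roundoff noise is analyzed for linear filters in [9], and quantized filters are built in [10]. For finite-alphabet sources, Marzen and Crutchfield [7] bound the number of predictive states from above by fractal dimensions. They leave aside processes with infinite information between past and future, which include our targets with spectral zeros. Feng and Meng [4] show that two-state hidden Markov sources require $\Theta(\log(1/\varepsilon))$ bits, and that private randomness can help a generator. A logarithmic lower bound for tracking a random sum is proved in [1].

Two general lower bound arguments are the quantization of the one-step predictor [4] and the fact that $N$ states carry at most $\log N$ nats from past to future (see [12]). For differenced white noise, both lead to $N\gtrsim\varepsilon^{-1/2}$. The true orders turn out to be $\varepsilon^{-1}$ for the GUM and the RNN, and $\varepsilon^{-2}$ for the HMM.

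We determine the three exponents for every scalar stationary Gaussian ARMA process. The main step shows that discretization errors accumulate in every finite-state model, including nonlinear and stochastic ones.

## II. FINITE-STATE GENERATIVE MODELS

In all three models, $H_t$ belongs to a set of $N$ elements, and $X_t\in\mathbb R$ is drawn from an arbitrary density $q(x_t|h_t)$. Transitions are measurable and do not depend on time.

### A. RNN

The initial state is fixed, and $h_{t+1}$ is any function of $(h_t,x_t)$. This covers every deterministic recurrent architecture which keeps $\log_2N$ bits between observations.

### B. HMM

The states form a Markov chain with transition matrix $q(h_{t+1}|h_t)$. Given the states, the observations are independent.

### C. GUM

The transition is any kernel $q(h_{t+1}|h_t,x_t)$, so both previous models are included. A GUM with $N$ states can be rewritten as an HMM with at most $N^2$ states: take $(H_t,H_{t+1})$ as the state, with emission density proportional to $q(x|h)q(h'|h,x)$.

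### D. Scope of the study

The target $(X_t)_{t\in\mathbb Z}$ is the stationary solution of
$$\sum_k\varphi_kX_{t-k}=\sum_k\psi_ke_{t-k},$$
where the $e_t$ are independent standard Gaussian variables. The real polynomials $\varphi,\psi$ are coprime, with $\varphi(0)=\psi(0)=1$. Moreover $\varphi$ has no zero in $|z|\le1$, and $\psi$ has none in $|z|<1$. Up to a scale factor, which does not affect our problem, every centered stationary Gaussian process with nonzero rational spectral density has this form.

The spectral density is $f=|\psi/\varphi|^2$, the $e_t$ are the innovations, and the entropy rate is $\mathsf h=(1+\log2\pi)/2$. We assume that the order $n=\max(\deg\varphi,\deg\psi)$ is at least one. Write
$$\psi=\psi_0\psi_1,\qquad \psi_0(z)=\prod_j(1-\zeta_jz)^{m_j},$$
where the $\zeta_j$ are distinct points of the unit circle and $\psi_1$ has no zero on that circle. Set
$$M=\sum_jm_j,\qquad m=\max_jm_j,\qquad\gamma=\sum_j\frac{m_j(m_j+1)}2 .$$
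All three are zero if $f>0$.

A model is judged by its excess log-loss on the target,
$$\Delta(q)=\limsup_{T\to\infty}\frac1T\,\mathbb E[-\log q(X_{0:T-1})]-\mathsf h,$$
which is also its Kullback–Leibler (KL) divergence rate. Let $N_{\rm GUM}$, $N_{\rm RNN}$ and $N_{\rm HMM}$ be the least numbers of states for which $\Delta(q)\le\varepsilon$ is possible in each class. Only states are counted; the computation of a transition or an emission is unrestricted.

Below, $c$ and $C$ are positive constants which depend only on the target and may change from line to line. The symbol $\asymp$ means equality up to such factors, and $\oint$ is the mean over the unit circle.

*Theorem 1:* For every such target and all small enough $\varepsilon$, with $\ell=\log(1/\varepsilon)$,
$$c\max(\varepsilon^{-\gamma},\ell^n)\le N_{\rm GUM}\le C\varepsilon^{-\gamma}\ell^{n},\tag{1}$$
$$N_{\rm RNN}\asymp\varepsilon^{-\gamma-(n-M)/2},\tag{2}$$
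$$c\,\varepsilon^{-\gamma-m}\le N_{\rm HMM}\le C\varepsilon^{-\gamma-m}\ell^{n+1}.\tag{3}$$

Section III proves the lower bounds and Section IV the upper bounds.

## III. LIMITS ON THE MODELING POWER

Throughout this section, $q$ has $N$ states and $\Delta(q)\le\varepsilon$.

### A. Reduction to a finite window

*Lemma 1:* For each $T$ there are two laws $P,Q$ of $(H_{0:T-1},X_{0:T-1})$ with $\mathrm{KL}(P\|Q)\le2T\varepsilon$. Under $P$ the observations follow the target, and $Q$ is the model with a suitable initial distribution.

For an RNN, $P$ can be taken to describe a stretch of the run of the machine on the target. The one-step losses $\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X_t|X_{<t})\,\|\,q(\cdot|H_t)\big)$ sum to at most $2T\varepsilon$ over this stretch.

*Proof:* Consider the nonnegative numbers
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X_{t:t+T-1}|X_{<t})\,\big\|\,q(\cdot|X_{0:t-1})\big).\tag{4}$$
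Their sum over $t=0,T,\dots,(k-1)T$ is $\mathbb E[-\log q(X_{0:kT-1})]-kT\mathsf h$. Hence one of them is at most $2T\varepsilon$.

The second argument in (4) is the model started from its filtering distribution. Average over the past. By convexity of KL, the bound holds between the target and the model $Q$ started from the mean filtering distribution. Define $P$ by giving the states the same conditional law, given the observations, as under $Q$.

For an RNN, the filtering distribution is the point mass at $H_t$, and we average conditionally on $H_t$ instead. The later states are functions of $H_t$ and of the observations in the window. Finally, (4) is the sum of the one-step losses by the chain rule. ∎

In Sections III-B to III-D we take $T=3L$ and $L=\lfloor c_0/\varepsilon\rfloor$, where $c_0$ is a small constant. By Pinsker's inequality we may assume that the total variation distance satisfies
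$$\mathrm{TV}(P,Q)\le10^{-3}.\tag{5}$$

### B. Constraints due to the spectral zeros

A zero of $f$ forces some long weighted sums of observations to stay bounded. Fix a smooth function $\chi$, supported in $(0,3)$ and equal to one on $[1,2]$. Let $W$ be the $M\times3L$ matrix
$$W_{(j,l),t}=L^{m_j-1/2}\,\chi(t/L)\,(t/L)^l\,\zeta_j^t,\qquad0\le l<m_j.$$
For a set of times $I$, let $W_I$ consist of the corresponding columns, and put $\Gamma_I=W_I^*W_I$. This matrix is real, because the nonreal rows come in conjugate pairs. If $M=0$, then $\Gamma_I=0$.

*Lemma 2:* We have $\mathbb E|WX_{0:3L-1}|^2\le C$. If $M\ge1$, then for each interval $I\subset[L,2L]$ of $M$ times, and each $t\in[L,2L]$,
$$\det\Gamma_I\ge cL^{2\gamma-M},\qquad\Gamma_{\{t\}}\ge L^{2m-1}.\tag{6}$$

*Proof:* Write row $(j,l)$ as $a_t\zeta_j^t$. Since $f(z)\le C|1-\zeta_jz|^{2m_j}$, Parseval's identity gives
$$\mathbb E\Big|\sum_ta_t\zeta_j^tX_t\Big|^2=\oint\Big|\sum_ta_t(\zeta_jz)^t\Big|^2f\le C\sum_t|\nabla^{m_j}a_t|^2,$$
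where $\nabla$ is the difference operator. The last sum has $O(L)$ nonzero terms, each $O(1/L)$.

On $[L,2L]$ the entries of $W$ are $L^{m_j-l-1/2}t^l\zeta_j^t$. The sequences $t^l\zeta_j^t$ form a basis of solutions of a linear recurrence of order $M$. Their determinant on $M$ consecutive times is therefore nonzero. Its modulus does not depend on the starting time, since a shift acts on this basis by a triangular matrix with unimodular diagonal. The first bound now follows from
$$2\sum_{j,l}(m_j-l-\tfrac12)=\sum_jm_j^2=2\gamma-M.$$
For the second, use a row with $m_j=m$ and $l=0$. ∎

### C. Accumulation of errors

Fix $1\le k\le n+1$. Let $r=\lfloor L/k\rfloor$, $t_i=L+ik$, and
$$K=(H_{t_0},\dots,H_{t_r}).$$
Under $Q$, given $K$, the observations on the intervals $[0,t_0)$, $[t_i,t_{i+1})$ and $[t_r,3L)$ are independent. For an HMM this remains true if $[t_i,t_{i+1})$ is split into $\{t_i\}$ and the rest, because $x_{t_i}$ appears only in the factor $q(x_{t_i}|h_{t_i})$. Let $\mathcal I$ be the resulting partition of $[t_0,t_r)$, with this splitting in the HMM case.

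*Lemma 3:* There are functions $z_I(K)$ such that, with $P$-probability at least $0.95$,
$$\sum_{I\in\mathcal I}\big|W_I(X_I-z_I(K))\big|^2\le C.\tag{7}$$

*Proof:* By Lemma 2 there is a constant $R$ with $P(|WX|>R)\le10^{-3}$. Under $Q$, draw $X$ and $X'$ independently given $K$. By (5),
$$Q(|W(X-X')|>2R)\le0.004.$$
Write $W(X-X')=\sum_ID_I$ with $D_I=W_I(X_I-X_I')$, including the two outer intervals in the sum. Given $K$, the $D_I$ are independent and symmetric. Multiplying them by independent random signs does not change their joint law.

For fixed vectors $D_I$ with $\sigma^2=\sum|D_I|^2$, the norm of the signed sum has second moment $\sigma^2$ and fourth moment at most $3\sigma^4$. By the Paley–Zygmund inequality, its square is at least $\sigma^2/2$ with probability at least $1/12$. Therefore
$$Q\Big(\sum_I|D_I|^2>8R^2\Big)\le0.048.$$
For each value of $K$, fix a value $z(K)$ of $X'$ for which the conditional probability of this event is at most its average over $X'$. Drop the outer intervals and apply (5) once more. ∎

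We turn this into a count of states. Suppose that positive definite matrices $\Gamma_I'$ satisfy
$$P\Big(\sum_{I\in\mathcal I}(X_I-z_I(K))^\top\Gamma_I'(X_I-z_I(K))\le C\Big)\ge\frac12,\qquad\prod_{I\in\mathcal I}\det\Gamma_I'\ge(cL^s)^r.\tag{8}$$
Then $N^{r+1}$ ellipsoids cover half the mass of $X_{t_0:t_r-1}$. This vector has density at most one, since its successive conditional variances are at least one. A ball of constant radius in $\mathbb R^d$ has volume at most $(C/d)^{d/2}$. Thus
$$\tfrac12\le N^{r+1}(C/L)^{rk/2}(cL^s)^{-r/2}.$$
Since $L^{1/(r+1)}$ is bounded, we obtain
$$N\ge cL^{(k+s)/2}.\tag{9}$$

### D. Application to the three models

For the GUM and the HMM, the power bounds are trivial unless $M\ge1$.

- *GUM:* Take $k=M$ and $\Gamma_I'=\Gamma_I$. By Lemmas 2 and 3, (8) holds with $s=2\gamma-M$. Hence $N\ge cL^\gamma$.
- *HMM:* Take $k=M+1$ and $\Gamma_I'=\Gamma_I$. Each period consists of a singleton and an interval of length $M$, so $s=2\gamma-M+2m-1$. Hence $N\ge cL^{\gamma+m}$.

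For the RNN we take $k=n$, and we need one more constraint. We use Kronecker's theorem [5, Ch. XV]: an infinite Hankel matrix $(a_{i+j+1})_{i,j\ge0}$ has rank $n$ exactly when $\sum_{k\ge1}a_kw^{-k}$ is rational with $n$ poles, counted with multiplicity. Its leading $n\times n$ block is then invertible.

Let $\psi/\varphi=\sum g_kz^k$ and $S_t=\mathbb E[X_{t:t+n-1}|X_{<t}]$. The ARMA recursion expresses all predictions from $X_{<t}$ as linear functions of $S_t$. Thus, for a fixed matrix $\Phi$,
$$S_{t+n}=\Phi S_t+(g_{n+i-j})_{0\le i,j<n}\;e_{t:t+n-1}.$$
The last matrix is invertible, by coprimality and Kronecker's theorem. Also $X_{t:t+n-1}-S_t$ is linear in $e_{t:t+n-1}$. Consequently $X_{t:t+n-1}$ is a fixed linear function of $(S_t,S_{t+n})$.

Given the past, $X_{t:t+n-1}$ is Gaussian with mean $S_t$ and a fixed nonsingular covariance. Among Gaussian laws with this covariance, choose one closest in total variation to the $n$-step law of the RNN started at $h$. Call its mean $\hat s(h)$. By the triangle and Pinsker inequalities,
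$$\mathbb E\min(|S_t-\hat s(H_t)|^2,1)$$
is at most $C$ times the sum of the one-step losses on $[t,t+n)$. Sum over $t=t_0,\dots,t_r$ and use Lemma 1. If $c_0$ is small enough, Markov's inequality gives
$$\sum_i|S_{t_i}-\hat s(H_{t_i})|^2<1$$
with probability at least $0.95$. On this event, the linear relation above yields
$$\sum_{I\in\mathcal I}|X_I-z_I'(K)|^2\le C\tag{10}$$
for suitable functions $z_I'$.

With probability at least $0.9$, both (7) and (10) hold. For each $K$, recenter at a point satisfying both, if there is one. We obtain the first part of (8) with $\Gamma_I'=\mathrm{Id}+\Gamma_I$. The determinant of this matrix is at least one and at least every principal minor of $\Gamma_I$, so we may take $s=2\gamma-M$. Then (9) gives $N\ge cL^{\gamma+(n-M)/2}$.

### E. A rank constraint

It remains to prove $N\ge c\ell^n$ for every GUM. We use a matrix of characteristic function values, as is done for Gaussian mixtures in [6].

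The predictions of the future from the past span a space of dimension $n$. Hence the Hankel matrix of covariances has rank $n$, and its leading block is invertible. There are therefore linear functions $Y$ of $X_{0:n-1}$ and $Y'$ of $X_{n:2n-1}$ with $\mathbb E[YY'^\top]=\mathrm{Id}_n$.

Let $J=\lfloor N^{1/n}\rfloor+1$. For $u,v\in\{0,\dots,J-1\}^n$,
$$\mathbb E\exp\big(i(u\cdot Y-v\cdot Y')/\sqrt J\big)=a_u\,a_v'\,\exp(u\cdot v/J),\tag{11}$$
where $a_u,a_v'\ge\exp(-CJ)$. The last factor is the $n$-th tensor power of the Vandermonde matrix with nodes $\exp(j/J)$, $0\le j<J$. These nodes lie in $[1,3]$ and are at least $1/J$ apart. By Lagrange interpolation, the entries of the inverse Vandermonde matrix are at most
$$\max_j\frac{(4J)^{J-1}}{j!\,(J-1-j)!}\le\exp(CJ).$$
So the least singular value of the matrix (11) is at least $\exp(-CJ)$.

Apply Lemma 1 with $T=2n$. Under $Q$, the vectors $Y$ and $Y'$ are independent given $H_n$. The analogue of (11) then has rank at most $N<J^n$, and its entries differ from those of (11) by at most $C\sqrt\varepsilon$. Hence $\exp(-CJ)\le CJ^n\sqrt\varepsilon$, so $J\ge c\ell$. This completes the lower bounds.

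## IV. MODELS ATTAINING THE EXPONENTS

For each small $\delta$ we build models with $\Delta\le C\delta$. Taking $\delta=\varepsilon/C$ then proves the theorem.

### A. Structure of the latent space

Let $\mathcal E$ be the space of real polynomials of degree less than $n$, with the Euclidean norm $|\cdot|$ of the coefficients. For a real polynomial $b$ with $\deg b\le n$ and $b(0)=1$, set
$$F_bu=\frac{u-u(0)b}{z},\qquad G_b=\frac{b-\varphi}{z}.$$
On the power series $u/b$, the map $F_b$ acts as the backward shift. It is therefore stable when $b$ has no zero in $|z|\le1$.

Consider the recursion in $\mathcal E$
$$Y_t=H_t(0)+\eta_t,\qquad H_{t+1}=F_bH_t+G_bY_t+\xi_t=F_\varphi H_t+G_b\eta_t+\xi_t.\tag{12}$$
If $\xi_{t,k}$ is the coefficient of $z^k$ in $\xi_t$, comparing coefficients gives
$$\sum_k\varphi_kY_{t-k}=\sum_kb_k\eta_{t-k}+\sum_k\xi_{t-1-k,k}.\tag{13}$$

We shall take $b=b_1\prod_j(1-\rho\zeta_jz)^{m_j}$ with $\rho\in\{1,1-\delta\}$. Here $b_1$ is fixed, has degree at most $n-M$, and has no zero in $|z|\le1$. Each $u\in\mathcal E$ has a unique expansion
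$$\frac ub=\frac v{b_1}+\sum_j\sum_{l=1}^{m_j}\frac{y_{jl}}{(1-\rho\zeta_jz)^l},\qquad\deg v<n-M.$$
The map $u\mapsto(v,y)$ and its inverse are bounded uniformly for $\rho$ near one. For $0<\lambda\le1$, define the norm
$$\|u\|^2=\lambda^{-2}|v|^2+\sum_{j,l}\delta^{-2l}|y_{jl}|^2.\tag{14}$$
Its unit ball has volume $\asymp\lambda^{n-M}\delta^\gamma$, and $|u|\le C\|u\|$.

### B. GUM and HMM

We first show how to discretize a linear Gaussian model. The use of Poisson summation is that of lattice smoothing [8]. The exponential accuracy of finite mixtures for a single Gaussian variable is known from [13].

*Lemma 4:* Suppose that for each small $\delta$ we have a centered stationary linear Gaussian GUM $p$, with nondegenerate noises and states in $\mathbb R^d$ for a fixed $d$. Suppose also that we have a Euclidean norm $\|\cdot\|$, with unit ball of volume $V\ge\delta^C$, such that:

1. $|h|\le C\|h\|$ and $\mathrm{Cov}(H_t)\le C\,\mathrm{Id}$;
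2. the quadratic part in $(h,h')$ of $-\log[p(x|h)p(h'|h,x)]$ is at most $C(\|h\|^2+\|h'\|^2)$;
3. the output spectral density $f_\delta$ satisfies $f_\delta\ge f$ and $\oint\log(f_\delta/f)\le C\delta$.

Then some GUM with at most $CV^{-1}\log^d(1/\delta)$ states has $\Delta\le C\delta$. It is an HMM if $p$ is.

*Proof:* Let $\Lambda$ be the lattice generated by a $\|\cdot\|$-orthogonal basis whose vectors have length $s=c/\sqrt{\log(1/\delta)}$. Its cells have volume $\omega\asymp s^dV$. Let $g$ be any Gaussian function such that the quadratic part of $-\log g$ is at most $C\|\cdot\|^2$. If the constant in $s$ is small enough, Poisson summation gives
$$\Big|\frac{\omega\sum_\Lambda g}{\int g}-1\Big|\le\sum_{k\in\mathbb Z^d\setminus0}\exp\Big(-\frac{|k|^2}{Cs^2}\Big)\le\delta^3.\tag{15}$$
This applies to the transition density. It also applies to the stationary density $\pi$, whose covariance dominates that of the transition noise.

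*The model.* Let $\Lambda_R=\Lambda\cap[-R,R]^d$, where $R=C_1\sqrt{\log(1/\delta)}$ and $C_1$ is large. Cells have bounded diameter, so $\#\Lambda_R\le CR^d/\omega$, as required. Add an initial state $*$.

- A state $h\in\Lambda_R$ emits from $p(x|h)$. It moves to $h'\in\Lambda_R$ with probability $(1-2\delta^3)\,\omega\,p(h'|h,x)$. The remaining probability, at least $\delta^3$, goes to $*$.
- The state $*$ emits from $\mathcal N(x;0;1)$. It moves to $h'\in\Lambda_R$ with probability $\omega\pi(h')/4$, and otherwise stays at $*$.

*The likelihood of a block.* Let $T=\lceil\delta^{-2}\rceil$. Let $Z(x)$ be the sum of $\omega^Tp(h_{1:T},x_{1:T})$ over $\Lambda^T$, and $Z_R(x)$ the same sum over $\Lambda_R^T$. By condition 2, (15) applies to each $h_t$ when the other variables are fixed. Replacing sums by integrals one at a time gives $p(x)/2\le Z(x)\le2p(x)$.

The same comparison holds after multiplying the summand by the exponential of a linear function of the states. For $\theta>0$ it follows that
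$$\frac{Z(x)-Z_R(x)}{p(x)}\le2\exp(-\theta R)\sum_{t,i,\pm}\mathbb E_p[\exp(\pm\theta H_{t,i})\,|\,x].$$
Each conditional expectation is the exponential of an affine function of $x$. Since $f\le f_\delta$, its mean under the target is at most its mean under $p$, which is at most $\exp(C\theta^2)$. Optimizing $\theta$ and taking $C_1$ large makes the mean of the right side at most $\delta^2$. Hence $Z_R\ge p/4$ outside an event of target probability at most $4\delta^2$.

*The loss.* Let $q_*(x_{0:T})$ be the density of emitting $x_{0:T}$, starting from $*$, and being at $*$ at time $T+1$. Considering lattice paths and the constant path gives
$$q_*\ge\max\Big\{\frac{\delta^3}8\,\mathcal N(x_0;0;1)\,Z_R(x_{1:T}),\ \ 2^{-T-1}\prod_{t=0}^T\mathcal N(x_t;0;1)\Big\}.$$
Use the first bound outside the exceptional event. On that event, use the second bound and the Cauchy–Schwarz inequality. Since $f_\delta\ge f$ implies $p(x_{1:T})\le1$, we get
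$$\mathbb E[-\log q_*]\le\mathbb E[-\log p(X_{1:T})]+C\log(1/\delta)+C\delta T.$$

As $f\le f_\delta$, the expectation on the right is at most the entropy of $T$ observations under $p$. This entropy is $T$ times the entropy rate $\mathsf h+\frac12\oint\log(f_\delta/f)$, plus the mutual information between the block and its past. By data processing, that information is at most
$$I_p(H_0,X_0;H_1)=\frac12\log\frac{\det\mathrm{Cov}(H_1)}{\det\mathrm{Cov}(H_1|H_0,X_0)}\le\log\frac CV\le C\log\frac1\delta.$$
Thus $\mathbb E[-\log q_*]\le(T+1)(\mathsf h+C\delta)$. The likelihood of a long sequence is at least the product of $q_*$ over consecutive blocks, with the constant path used on an incomplete last block. Therefore $\Delta\le C\delta$. ∎

*GUM.* Take $\rho=1$, and fix $\lambda$ small enough that $|\psi_1|^2>(n-M)\lambda^2$ on the circle. Choose $\beta>0$ and $b_1$ by the Fejér–Riesz factorization
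$$\beta|b_1|^2=|\psi_1|^2-(n-M)\lambda^2.\tag{16}$$
In (12), take independent white Gaussian noises: $\eta_t$ has variance $\beta$, and $\xi_t$ is standard for the norm (14). The $v$ and $y$ components of $\xi_t$ are independent. By (13) and (16), $\eta_t$ and the $v$ component together produce exactly the spectrum $f$. Including the $y$ component gives
$$1\le\frac{f_\delta}f\le1+C\sum_j\sum_{l=1}^{m_j}\Big(\frac\delta{|1-\zeta_jz|}\Big)^{2l}.\tag{17}$$
Condition 3 follows from the subadditivity of $\log(1+x)$ and from $\int_{\mathbb R}\log(1+C(\delta/x)^{2l})\,dx=O(\delta)$. Condition 1 follows from the second form of (12), because $F_\varphi$ is fixed and stable.

The backward shift preserves the space of fractions $v/b_1$, and maps $(1-\zeta z)^{-l}$ to $\zeta\sum_{k=1}^l(1-\zeta z)^{-k}$. Hence $\|F_bu\|\le C\|u\|$, which gives condition 2. Lemma 4, with $d=n$ and $V\asymp\delta^\gamma$, completes (1).

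*HMM.* Use $(H_t,Y_t)$ from this construction as the latent variable. Emit $Y_t$ plus independent Gaussian noise of variance $\mu^2$.

If $M\ge1$, take $\mu=\delta^m$. The new spectrum still satisfies (17), because $1/f\le C\sum_j|1-\zeta_jz|^{-2m_j}$. If $M=0$, fix a small $\mu>0$ and also subtract $\mu^2|\varphi|^2$ from the right side of (16). The output spectrum is then exactly $f$.

Use the norm $(\|h\|^2+\mu^{-2}y^2)^{1/2}$. Condition 1 still holds. Twice the quadratic form in condition 2 is
$$\mu^{-2}y^2+\|h'-F_bh-G_by\|^2+\beta^{-1}(y'-h'(0))^2,$$
which obeys the required bound because $\|G_b\|\le C\delta^{-m}$. Lemma 4, with $d=n+1$ and $V\asymp\delta^{\gamma+m}$, completes (3).

### C. RNN

We round a stable linear filter at random, and then remove the randomness. Take $\rho=1-\delta$, $b_1=\psi_1$ and $\lambda=\sqrt\delta$.

*The filter.* Let $U_t$ be the stationary solution of $U_{t+1}=F_bU_t+G_bX_t$. It is a function of $X_{<t}$. By (13), its prediction error $\eta_t=X_t-U_t(0)$ has spectral density $|\psi/b|^2$. This is at most $\rho^{-M}$, because $|1-\rho w|^2\ge\rho|1-w|^2$ for $|w|=1$. Since $\eta_t-e_t$ is a function of the past, and by (12),
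$$\mathbb E(\eta_t-e_t)^2=\mathbb E\eta_t^2-1\le C\delta,\qquad\mathbb E|U_t|^4\le C.\tag{18}$$

As in roundoff analysis [9], we measure errors by a Gramian, $|u|_*^2=\sum_{k\ge0}|F_b^ku|^2$. The polynomial $F_b^ku$ is a bounded linear function of the Taylor coefficients of $u/b$ with indices $k,\dots,k+n-1$. Also $\oint|1-\rho z|^{-2l}\le C\delta^{1-2l}$. Therefore
$$|F_bu|_*^2=|u|_*^2-|u|^2,\qquad|u|_*^2\le C\oint|u/b|^2\le C\delta\|u\|^2\le C\delta^{-2n}|u|^2.\tag{19}$$

*The states.* Let $\Lambda$ be generated by a $\|\cdot\|$-orthonormal basis. Its cells have volume $\omega\asymp\delta^{\gamma+(n-M)/2}$ and $|\cdot|_*$-diameter at most $C\sqrt\delta$. Let $\Pi$ be the radial projection onto the ball $|u|_*\le R$, where $R=\delta^{-2n-1}$.

Put $w(a)=\min(a^2,\delta^{-1/4}a)$. For $u$ in the ball, let $a$ be the least element of $\{1,2,4,\dots\}$ with $a\ge|u|$. Round $u$ to a random vertex $[u]$ of its cell in the lattice $w(a)\Lambda$, without bias. Then
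$$\mathbb E[u]=u,\qquad\big|[u]-u\big|_*^2\le C\delta\,w(1+|u|)^2.\tag{20}$$
For a given $a$, these cells have Euclidean diameter at most $C\delta^{1/4}a\le a$. So at most $C(a/w(a))^n/\omega$ vertices are used. The total number of states is at most
$$\frac C\omega\sum_{a=1,2,4,\dots\le2R}\big(a^{-n}+\delta^{n/4}\big)\le\frac C\omega .$$

*The error.* Start from $H_0=0$, update by $H_{t+1}=[\Pi(F_bH_t+G_bX_t)]$, and set $D_t=H_t-U_t$. Before projection, the new state is $u=U_{t+1}+F_bD_t$. Projection is nonexpansive for $|\cdot|_*$, so
$$|\Pi u-U_{t+1}|_*^2\le|F_bD_t|_*^2+4|U_{t+1}|_*^2\,\mathbf 1\{|U_{t+1}|_*>R\}.$$
By (18) and (19), the last term has mean at most $C\delta^{-4n}/R^2\le\delta$. Since $|\Pi u|\le|u|$, we also have
$$w(1+|\Pi u|)^2\le C\big(1+|U_{t+1}|^4+\delta^{-1/2}|D_t|^2\big).$$
Combining these bounds with (19) and (20), for small $\delta$,
$$\mathbb E|D_{t+1}|_*^2\le\mathbb E|D_t|_*^2-\tfrac12\mathbb E|D_t|^2+C\delta.\tag{21}$$
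This one-step bound holds however $H_t$ was obtained from the past.

*Removing the randomness.* We use an elementary form of purification [3]. Let $\kappa(h'|h,x)$ be the kernel just defined. For each $h$, cut the $x$-axis into intervals of length $1/k$. Divide each interval among the states $h'$ in proportion to the averages of $\kappa(h'|h,\cdot)$ on it. This defines deterministic rules whose indicator functions converge to $\kappa(h'|h,\cdot)$ when tested against any integrable function.

Given the past, $X_t$ has law $\mathcal N(\hat X_t,1)$, where $\hat X_t=X_t-e_t$. Under the $k$-th rule, the conditional mean of $|D_{t+1}|_*^2$ is thus a function $\Psi_k(H_t,U_t,\hat X_t)$. It converges pointwise to the corresponding function $\Psi$ for $\kappa$. For fixed $\delta$, all these functions are bounded by a constant times $1+|U_t|^2+\hat X_t^2$. Hence
$$\sum_h\mathbb E\big|\Psi_k(h,U_t,\hat X_t)-\Psi(h,U_t,\hat X_t)\big|\longrightarrow0.$$
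By stationarity, this sum does not depend on $t$. For large $k$, the deterministic machine therefore satisfies (21) at every time, with an additional term $\delta$.

Summing (21) gives $\limsup_T T^{-1}\sum_{t<T}\mathbb E|D_t|^2\le C\delta$. With emission density $\mathcal N(x;H_t(0);1)$, the excess loss at time $t$ is
$$\tfrac12\,\mathbb E\big(\eta_t-e_t-D_t(0)\big)^2.$$
By (18), $\Delta\le C\delta$. This proves (2), and Theorem 1 is complete. ∎

### D. Discussion

We return to the targets of [11], with unit variance and $\mathrm{cov}(X_t,X_{t+\tau})=A^{\tau-1}B$ for $\tau\ge1$. Their parallelogram is given by $|A|\le1$ and $(A-1)/2\le B\le(A+1)/2$.

*Corollary 1:* Fix a point of the parallelogram with $|A|<1$ and $B\ne0$. As $\varepsilon\to0$, the least numbers of states are as follows, up to constant factors.

| Position of $(A,B)$ | GUM | HMM | RNN |
|---|---|---|---|
| Open triangles $0<B/A<1$ | $\ell$ | $\ell$ | $\varepsilon^{-1/2}$ |
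| Rest of the interior | $\ell$ | between $\ell$ and $\ell^2$ | $\varepsilon^{-1/2}$ |
| Edges $B=(A\pm1)/2$ | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ |

*Proof:* The spectral density is
$$\frac{1+A^2-2AB+2(B-A)\,\mathrm{Re}\,z}{|1-Az|^2},$$
and $B\ne0$ gives $n=1$. The numerator equals $(1-A)(1-A+2B)$ at $z=1$ and $(1+A)(1+A-2B)$ at $z=-1$. So $M=0$ in the interior, and $M=m=\gamma=1$ on the two edges. Apply Theorem 1 together with
$$N_{\rm GUM}\le N_{\rm RNN},\qquad N_{\rm GUM}\le N_{\rm HMM}\le N_{\rm GUM}^2.$$
In the open triangles, the target is an AR(1) process of variance $B/A$ observed in white noise of variance $1-B/A$. Lemma 4 with $d=1$ then gives $N_{\rm HMM}\le C\ell$. ∎

In the interior, the RNN needs $\frac12\log_2(1/\varepsilon)+O(1)$ bits, whereas the HMM needs $O(\log\log(1/\varepsilon))$. Deterministic transitions thus have an exponential cost in bits, although they cost nothing in real dimension. On the edges, the RNN is optimal among all GUM up to a constant factor, and the HMM needs twice as many bits. The quadratic conversion of Section II-C is therefore optimal in order, already for differenced white noise.

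For general ARMA targets, determinism adds $(n-M)/2$ to the exponent of the GUM, and the absence of feedback from the observation adds $m$. The RNN has the smaller exponent of the two exactly when $n-M<2m$.

## V. CONCLUDING REMARKS

For scalar stationary Gaussian ARMA observations, the polynomial growth of the number of latent states is determined, in each of the three classes, by the order and by the multiplicities of the spectral zeros. The lower bounds hold for all activation functions and emission densities. The upper bounds concern the number of states only, and do not control the size of a network computing the transitions.

Some logarithmic factors in (1) and (3) remain undetermined. In particular, we do not know whether an HMM needs more than $O(\log(1/\varepsilon))$ states at interior points of the parallelogram outside the two open triangles.
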